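# Influence Maximization with Few Seeds: Beating the Greedy Ratio in Õ(m + n^1.6) Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Influence maximization seeks $k$ seeds of largest expected spread in a network with $n$ nodes and $m$ edges. The *TIM* algorithm of Tang, Xiao, and Shi runs greedy selection on a sample of reverse reachable (RR) sets, in time that is near-optimal for fixed $k$. On general networks, its guarantee and those of its successors are at best the greedy ratio $\alpha_k=1-(1-1/k)^k$. For fixed $k$, however, NP-hardness does not protect this ratio. The classical way to exceed it, trying every first seed, takes quadratic time. We ask whether the RR sets allow anything faster.

We show that they do. For every fixed $k\ge2$ and $\delta>0$, our algorithm *PIM* exceeds $\alpha_k$ by a positive constant, with high probability, in $\tilde O(m+n^{2\omega/3+\delta})$ expected time. Here $\omega$ is the matrix multiplication exponent, so $2\omega/3<1.582$. The result holds for every triggering model that can be sampled in linear time, and for maximum $k$-coverage. The exponent does not depend on $k$, and for fixed $\delta$ the gain is inverse polynomial in $k$. For $k=2$, the time improves to $\tilde O(m+n^{1+\delta})$. In contrast, an algorithm that sees only fixed-precision spread estimates of feasible seed sets needs $\Omega(n^2)$ of them. The gains are numerically small, and the contribution is theoretical.

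## 1. Introduction

Consider a network $G$ in which adopters of a product may pass it on to their neighbors. The *influence maximization* problem asks which $k$ initial adopters lead to the most adoptions in expectation. Kempe et al. [15] showed that this objective is monotone and submodular under the *triggering model*, which includes the independent cascade (IC) and linear threshold (LT) models. Greedy selection therefore achieves the ratio
$$\alpha_k=1-(1-1/k)^k,$$
up to sampling error [19]. This ratio is $3/4$ for two seeds and decreases to $1-1/e$.

Later work has made greedy selection fast. Borgs et al. [7] reduced the problem to maximum coverage over random RR sets. Tang et al. [25] developed this idea into *TIM*, whose running time is within a logarithmic factor of optimal for fixed budget and accuracy. Seddighin [23] and Zhang [28] recently removed the factor $k$ from the running time. None of these algorithms guarantees more than $\alpha_k$, and this ratio is tight for greedy selection on directed networks under both IC and LT [22].

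The optimality claim for *TIM* thus concerns time at a given ratio, and it leaves the converse question open. The $1-1/e$ hardness threshold [11] needs $k$ to grow, and for fixed $k$ better ratios are available in polynomial time. Nemhauser and Wolsey [18] gain $\Theta(1/k)$ by restarting greedy selection from every node, which multiplies its cost by $n$. Their algorithm only evaluates the objective, whereas *TIM* also holds, for each node, the explicit list of RR sets that contain it. This suggests our question:

*How much time does it take to extract from TIM's RR sets a solution that is guaranteed to beat the greedy ratio?*

A natural attempt is to select two nodes at a time by approximate furthest-pair search. The relative precision needed is about $1/k$. General-purpose algorithms for this task have exponents that tend to $2$ as the precision improves [3], and for the companion closest-pair problem this is unavoidable under the Strong Exponential Time Hypothesis [21].

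**Our Contributions.** We present *Pairwise Influence Maximization (PIM)*, whose exponent is the same for all $k$. It rests on a property of the instances on which greedy selection is nearly tight: a node that overlaps one optimal seed too much must overlap another too little. This lets us discard nodes until the task resembles the *light bulb problem* of finding a correlated pair among uncorrelated vectors [27].

We call the amount by which a ratio exceeds $\alpha_k$ its *surplus*. The following results hold for any constant $\delta\in(0,1]$. The algorithms succeed with high probability under any triggering model that can be sampled in linear time, and running times are in expectation.

1. For all $k\ge2$, we obtain surplus $k^{-O(1/\delta^2)}$ in time $k^{O(1/\delta^2)}\,\tilde O(m+n^{2\omega/3+\delta})$. For fixed $k$ and small $\delta$, this is $\tilde O(m+n^{1.6})$.
2. For all $k\ge2$, we obtain surplus $\Omega(k^{-2-\delta})$ in time $k^{O(1)}\,\tilde O(m+n^{2-\delta/9})$.
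3. Without fast matrix multiplication, we obtain a constant surplus in time $\tilde O(m+n^{1+\delta})$ for $k=2$, and in time $\tilde O(m+n^{1.47})$ for $k=3$.
4. For fixed $k$, a constant surplus requires $\Omega(n^2)$ queries if the network is accessible only through fixed-precision spread estimates of feasible sets. Any algorithm with a constant surplus also solves a planted problem that, for $k=2$, is the light bulb problem with correlation close to $1$.

To our knowledge, these are the first algorithms that beat $\alpha_k$ on general networks, or on general coverage instances, in near-linear time plus a term that is truly subquadratic in $n$.

## 2. Preliminaries

### 2.1 Problem Definition

Let $G$ have node set $V$, with $n$ nodes and $m$ directed edges. In the triggering model, each node $v$ independently draws a *triggering set* of its in-neighbors from a distribution $\mathcal T(v)$. The seeds start active, and a node becomes active once a member of its triggering set is active. Let $\sigma(S)$ be the expected number of nodes activated by a seed set $S$, and let $OPT=\max_{|S|=k}\sigma(S)$, where $2\le k\le n$.

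As in [25], we assume that $\mathcal T(v)$ can be sampled in time $O(1+\text{indegree}(v))$, and that word operations and biased coin flips take unit time. The notation $\tilde O$ hides powers of $\log n$, which may depend on $\delta$. The parameter $\ell\ge1$ controls the failure probability.

### 2.2 Tang et al.'s Method

A *random RR set* is obtained by drawing all triggering sets and a uniform target node, and collecting the nodes that would activate the target. *TIM* first determines a number $\theta$ and then generates independent RR sets $R_1,\dots,R_\theta$. Define
$$A_v=\{i: v\in R_i\},\qquad f(S)=\Big|\bigcup_{v\in S}A_v\Big|,\qquad M=\sum_v|A_v|.$$

**Lemma 1** ([25], Lemma 3 and Theorems 2 and 3). *For $\varepsilon\in(0,1)$, TIM generates its RR sets in $O((k+\ell)(m+n)\varepsilon^{-2}\log n)$ expected time, which also bounds $\mathbb E[M]$. With probability at least $1-2n^{-\ell}$, every size-$k$ set $S$ satisfies $|nf(S)/\theta-\sigma(S)|<\varepsilon\cdot OPT/2$.*

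*TIM* then maximizes $f$ greedily. We replace only this last step. Our replacement applies to any *maximum $k$-coverage* instance with $n$ sets of total size $M$.

### 2.3 The Light Bulb Problem

In the light bulb problem [27], we receive $n$ uniformly random bit strings. They are independent except for one correlated pair, which we must find. G. Valiant [26] gave the first subquadratic algorithm whose exponent does not depend on the constant correlation. Karppa et al. [14] reduced the exponent to $2\omega/3+\delta$; see also [2].

We use two facts about matrix multiplication. Two $a\times a$ matrices can be multiplied in time $a^{\omega+o(1)}$, where $2\le\omega<2.372$ [4]. An $a\times a^{0.29}$ matrix and an $a^{0.29}\times a$ matrix can be multiplied in time $a^{2+o(1)}$ [9].

## 3. Proposed Solution

*PIM* has two components.

1. **Node Selection.** This component adds two seeds per round. It compares the pair chosen by greedy selection with the pairs proposed by a search routine.
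2. **Pair Search.** This component finds a pair that beats the greedy bound. It needs to succeed only in rounds where that bound is nearly tight.

Table 1 collects our notation. All proofs are in the appendix.

| Notation | Description |
|---|---|
| $O$ | a size-$k$ set that maximizes $f$ |
| $S$ | the seeds chosen before the current round |
| $\Delta$ | the remaining gap, $\max\{0,f(O)-f(S)\}$ |
| $B_v$ | the elements of $A_v$ not covered by $S$ |
| $s$ | the largest size of any $B_v$ |
| $U$ | the union of $B_o$ over $o\in O$ |
| $\mathrm{sl}(v)$, $\chi(u,v)$ | slack and deficit (Equation 1) |
| $c(u,v)$ | the sketched deficit (Lemma 4) |

*Table 1: Notation.*

### 3.1 Node Selection

**Algorithm 1: SelectByPairs**

1. Set $S=\emptyset$.
2. Repeat $\lfloor k/2\rfloor$ times:
   - Compute the sets $B_v$ and the number $s$. If $s=0$, go to Step 4.
   - Take as a candidate the pair chosen by two greedy steps.
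   - Run the pair search $\lceil(\ell+1)\log_2n\rceil$ times, and take each output as a candidate.
   - Add to $S$ the candidate $(u,v)$ with the largest $|B_u\cup B_v|$.
3. If $k$ is odd, perform one greedy step.
4. Pad $S$ to size $k$ and return it.

When the greedy bound is exactly tight, two steps cover $s+(1-1/k)s$ elements. We measure nodes and pairs against this benchmark through their *slack* and *deficit*:
$$\mathrm{sl}(v)=1-\frac{|B_v|}{s},\qquad \chi(u,v)=2-\frac1k-\frac{|B_u\cup B_v|}{s}.\tag{1}$$

**Definition 1.** Fix $\eta\in(0,1)$. A round is *tight* if $\Delta>(1-\eta)ks$. A pair $(u,v)$ is *good* if $\chi(u,v)\le-\eta$.

The algorithm does not need to know which rounds are tight.

**Lemma 2.** *Suppose that, in every tight round, a run of the pair search returns a good pair with probability at least $1/2$. Then Algorithm 1 returns $S$ with $f(S)\ge(\alpha_k+\eta/16)f(O)$, with probability at least $1-n^{-\ell}/2$.*

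### 3.2 The Structure of Tight Rounds

**Lemma 3.** *In a tight round, the following hold.*

*(a) Some $o_1,o_2\in O$ satisfy $|B_{o_1}\cup B_{o_2}|\ge2(1-\eta)s$. Hence both have slack at most $2\eta$, and $\chi(o_1,o_2)\le-1/k+2\eta$.*

*(b) Every $o\in O$ has slack at most $k\eta$.*

*(c) Every node $w$ satisfies*
$$\sum_{o\in O}\chi(w,o)\le k\,(\mathrm{sl}(w)+\eta)-\frac{|B_w\setminus U|}{s}.$$

Part (a) supplies a pair with clearly negative deficit. Part (c) is what makes such a pair findable. If $w$ has small slack and a clearly positive deficit with one optimal node, then it has a negative deficit with another.

**Example 1.** Let $k=2$, $A_a=\{1,2\}$, $A_b=\{3,4\}$, and $A_w=\{1,3\}$. Greedy selection may start with $w$ and cover only three elements. Here $\chi(w,a)=\chi(w,b)=0$, while $\chi(a,b)=-1/2$. If we change $A_w$ to $\{1,2\}$, then $\chi(w,a)$ rises to $1/2$ and $\chi(w,b)$ falls to $-1/2$. ∎

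A standard distinct-counting sketch turns deficits into inner products.

**Lemma 4.** *Given $\varepsilon_0\in(0,1)$, we can compute vectors $x_v,y_v\in\{0,\pm1\}^d$, with $d=O(\varepsilon_0^{-2}\log n)$, in time $O(d(M+n))$. The function $c(u,v)=\langle x_u,y_v\rangle/d$ is symmetric. With probability at least $0.9$, all $u,v$ satisfy*
$$|c(u,v)-\lambda_{uv}\,\chi(u,v)|\le\varepsilon_0\quad\text{for some }\lambda_{uv}\in[1/15,\,1/2].$$

### 3.3 Pair Search

Light bulb algorithms add up amplified inner products over blocks of pairs, so they need most inner products to be small. The next lemma is the form that we use. Its proof combines the amplification of [14, 26] with bitwise decoding as in [10, 20].

**Lemma 5.** *Fix a constant $t>0$. Let $\rho\in(0,1/2]$ and $\tau=\rho^{1+t}$, and call a pair* heavy *if $|c(u,v)|>\tau$. Let $X,Y\subseteq V$ with $|X|\le L\le n$, and let $g\le L$ be a positive integer. Suppose that each node of $Y$ has at most $L/(100g^2)$ heavy partners in $X$, and each node of $X$ has at most $n/(100g^2)$ heavy partners in $Y$.*

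*Then we can list all pairs in $X\times Y$ with $|c(u,v)|\ge\rho$, with probability at least $0.99$. Whether or not the supposition holds, no other pair is listed, and the running time is $d\,\tau^{-4}n^{o(1)}$ times*

*(i) $nL\,g^{2\omega-6+2/t}$, if $g^3\le L$;*

*(ii) $n^{2-2t/17}$, if $t\le1$, $L=n$, and $g=\lfloor n^{t/17}\rfloor$.*

Our instances need not satisfy the supposition. For example, half of the nodes could lie in exactly the same RR sets. We therefore sieve the nodes first.

We sample *landmarks*, and discard every node that has a large positive inner product with a landmark. The survivors have few heavy partners. By Lemma 3(c), a landmark that would eliminate an optimal node also belongs to a pair with negative deficit, and finding that pair ends the search. Moreover, once the survivors are somewhat sparse, Lemma 5 lets us afford a larger landmark set, which makes them sparser still.

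The sieve takes a number of stages $h\in\{1,2\}$, a constant $t$, and group sizes $g_1,\dots,g_h$. With $\beta=1/(60k)$, its thresholds are
$$\rho_h=\beta,\qquad \tau_j=\rho_j^{1+t},\qquad \rho_{j-1}=\beta\tau_j\qquad(j=h,\dots,1).$$
We set $\eta=\rho_0$ if $h=1$, and $\eta=\rho_0/k$ if $h=2$. The sampling rates are
$$\pi_j=\min\{1,\;300\,g_{j+1}^2(\ln n)/n\}\quad(j<h),\qquad \pi_h=1,$$
and we let $L_j=\min\{n,\lceil2\pi_jn\rceil\}$.

**Algorithm 2: SievePairSearch**

1. Compute the sketches of Lemma 4 with $\varepsilon_0=\rho_0/2$.
2. Let $V_0=\{v:\mathrm{sl}(v)\le2\rho_0\}$.
3. For $j=0,\dots,h$:
   - Put each node of $V_j$ into $X_j$ independently with probability $\pi_j$. Give up if $|X_j|>L_j$.
   - If $j=0$, list the pairs in $X_0\times V$ with $|c|\ge\rho_0$ by brute force.
   - If $j>0$, list the pairs in $X_j\times V_j$ with $|c|\ge\rho_j$ by Lemma 5, using $L_j$ and $g_j$.
   - If a listed pair has $c<0$, return it.
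   - If $j<h$, form $V_{j+1}$ by deleting from $V_j$ each $v$ that has a listed pair $(w,v)$ with $c(w,v)>\tau_{j+1}$.

**Lemma 6.** *Let $\delta\in(0,1]$ be constant. Under either setting below, Algorithm 2 returns a good pair in a tight round with probability at least $1/2$.*

*(i) Let $h=2$, $t=1/\delta$, $g_1=\lfloor n^{1/6}\rfloor$, and $g_2=\lfloor n^{1/3}\rfloor$. Then $\eta=k^{-O(1/\delta^2)}$, and the time in any round is $k^{O(1/\delta^2)}\,\tilde O(M+n^{2\omega/3+\delta})$.*

*(ii) Let $h=1$, $t=\delta$, and $g_1=\lfloor n^{\delta/17}\rfloor$. Then $\eta=(60k)^{-2-\delta}$, and the time in any round is $k^{O(1)}\,\tilde O(M+n^{2-\delta/9})$.*

Here we assume that $n$ exceeds a suitable constant. For smaller $n$, we try all pairs.

### 3.4 Putting It Together

Lemmas 2 and 6 give our result for coverage.

**Theorem 1.** *Let $\delta\in(0,1]$ be constant and $2\le k\le n$. Maximum $k$-coverage on $n$ sets of total size $M$ can be approximated, with probability at least $1-n^{-\ell}/2$,*

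*(i) within $\alpha_k+k^{-O(1/\delta^2)}$, in time $\ell\,k^{O(1/\delta^2)}\,\tilde O(M+n^{2\omega/3+\delta})$;*

*(ii) within $\alpha_k+(60k)^{-2-\delta}/16$, in time $\ell\,k^{O(1)}\,\tilde O(M+n^{2-\delta/9})$.*

*PIM* generates RR sets by Lemma 1 with $\varepsilon=\eta/32$, and then runs Algorithm 1.

**Theorem 2.** *Let $\delta\in(0,1]$ be constant and $2\le k\le n$. Under any triggering model with the sampling cost of Section 2.1, PIM returns, with probability at least $1-n^{-\ell}$,*

*(i) an $(\alpha_k+k^{-O(1/\delta^2)})$-approximate seed set, in expected time $\ell\,k^{O(1/\delta^2)}\,\tilde O(\ell(m+n)+n^{2\omega/3+\delta})$; or*

*(ii) an $(\alpha_k+(60k)^{-2-\delta}/32)$-approximate seed set, in expected time $\ell\,k^{O(1)}\,\tilde O(\ell(m+n)+n^{2-\delta/9})$,*

*according to the setting chosen in Lemma 6.*

For fixed $k$ and $\ell$, taking $\delta=0.01$ in (i) gives time $\tilde O(m+n^{1.6})$. On networks with $m\ge n^{1.6}$, this is the running time of *TIM* up to logarithmic factors.

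## 4. Extensions

### 4.1 Faster Search for Two and Three Seeds

For very small $k$, the optimal sets are strongly anticorrelated, and hashing is competitive with matrix multiplication. Define
$$\gamma_k=\frac{2\ln k}{\ln\big(k^2/(k-1)\big)},$$
so that $\gamma_2=1$ and $\gamma_3<1.461$.

**Theorem 3.** *For fixed $k\ge2$, $\delta>0$, and $\ell$, there is a constant $\varepsilon>0$ for which the ratio $\alpha_k+\varepsilon$ can be achieved with probability at least $1-n^{-\ell}$, without fast matrix multiplication. The time is $\tilde O(M+n^{\gamma_k+\delta})$ for maximum $k$-coverage. The expected time is $\tilde O(m+n^{\gamma_k+\delta})$ for influence maximization under the assumptions of Section 2.1.*

The search uses the last term of Lemma 3(c): a node of small slack that belongs to no good pair lies almost entirely inside $U$. A constant number of greedy steps therefore either finds a good pair or approximately reveals $U$. Once $U$ is known, we can filter pairs with a random tree in the style of Christiani and Pagh [8].

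Let $\zeta\in(0,0.1)$ be a small constant, $b=\lceil k\ln(k/\zeta)\rceil$, and $\eta=\zeta/(20bk^2)$.

**Algorithm 3: HashPairSearch**

1. Compute the sketches of Lemma 4 with $\varepsilon_0=\eta/2$. Let $V_0=\{v:\mathrm{sl}(v)\le k\eta\}$.
2. Run $b$ greedy steps on the sets $B_v$ with $v\in V_0$, and let $W$ be the union obtained. For each chosen node, compute its best partner in $V$ exactly. If this yields a good pair, return it.
3. Grow a random tree of depth $a=\lceil\ln n/\ln(k^2/(k-1))\rceil$. Each vertex holds a left list and a right list. Both lists equal $V_0$ at the root.
   - At each vertex of depth less than $a$, each $(e,e')\in W^2$ independently creates a child with probability $\pi=\min\{1,((1-3\zeta)s)^{-2}\}$.
   - The child keeps the left nodes $u$ with $e\in B_u$ and $e'\notin B_u$. It keeps the right nodes $v$ with $e'\in B_v$ and $e\notin B_v$.
4. At each vertex of depth $a$, scan the left–right pairs. Return the first one with $c(u,v)\le-\eta$.
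5. Perform Steps 3 and 4 up to $3(a+1)$ times, subject to the time limit specified in the proof.

### 4.2 Combination with Partial Enumeration

Enumerating $q$ seeds and completing each choice greedily gives the ratio $q/k+(1-q/k)\alpha_{k-q}$. For general monotone submodular functions, this is the best ratio obtainable from $O(n^{q+1})$ evaluations [18]. For coverage, we can exceed it without paying for a whole further level of enumeration.

**Corollary 1.** *For fixed $k$, $0\le q\le k-2$, and $\delta>0$, maximum $k$-coverage admits a constant ratio strictly above $q/k+(1-q/k)\alpha_{k-q}$, with high probability, in time $\tilde O(n^qM+n^{q+2\omega/3+\delta})$.*

## 5. Theoretical Comparisons

Both comparisons in this section use the following random instance.

**Definition 2 (Planted Partition).** Fix $k\ge2$ and a noise rate $\nu\in[0,1]$. There are $N$ subsets of $[D]$, of which $k$ randomly chosen ones are *planted*. Each element is placed independently, as follows. It joins each unplanted set independently with probability $1/k$. With probability $1-\nu$, it joins exactly one planted set, chosen uniformly. Otherwise it joins each planted set independently with probability $1/k$.

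The associated IC network has a node for each set and for each element, and an edge of probability $1$ from each set to each of its elements.

**Theorem 4.** *Fix $k\ge2$, $\varepsilon\in(0,1-\alpha_k]$, $\nu\le\varepsilon/4$, and $\varepsilon'>0$. Let $D=\lceil C\ln N\rceil$ for a sufficiently large constant $C$, so that $n=\Theta(N)$ and $m=O(N\log N)$.*

*(a) With probability $1-o(1)$, every $(\alpha_k+\varepsilon)$-approximate seed set contains two planted sets.*

*(b) Suppose that an algorithm learns about the edges only by querying $\sigma(S)$ for sets with $|S|\le k$, and that each answer may have any error up to $\varepsilon'\cdot OPT$. Then it needs $\Omega(n^2)$ queries to achieve the ratio $\alpha_k+\varepsilon$ with probability $1/2$.*

**Comparison with spread oracles.** Kempe et al.'s approach sees the network only through spread estimates of feasible sets, and *TIM*'s selection rule can be expressed in the same terms. Part (b) adapts the argument of [18] to this setting. It shows that no selection rule of this kind, working at fixed precision, can match Theorem 2, even if each estimate takes constant time.

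**Comparison with light bulb algorithms.** For $k=2$, complement each string of a light bulb instance with probability $1/2$. If the correlation is $1-\nu$, then with probability $1/2$ the result is distributed as in Definition 2. By part (a), a $(3/4+\varepsilon)$-approximation in time $(m+n)^{1+o(1)}$ would solve the light bulb problem with correlation $1-\varepsilon/4$ in time $N^{1+o(1)}$. We know of no such algorithm. Without one, the surplus in Theorem 3 for $k=2$ must vanish with $\delta$.

For $k\ge3$, two planted sets have correlation only $-1/(k-1)$, even without noise. For large $k$, we know no way to find such a pair with an exponent below $2\omega/3$, which Theorem 1 approaches on worst-case instances. This is evidence of a barrier, and we do not claim a lower bound from a standard conjecture.

## 6. Additional Related Work

The successors of *TIM*, including [23, 24, 28], reduce sampling costs and keep the $1-1/e-\varepsilon$ guarantee. Better ratios are known for special networks. On undirected graphs, Khanna and Lucier [16] prove that greedy selection has a constant surplus under IC, and Schoenebeck et al. [22] prove a surplus of $\Omega(1/k^3)$ under LT with uniform weights. Both arguments study the structure forced by a nearly tight greedy run, as Lemma 3 does. They show that this structure cannot occur in their networks. In general networks it does occur, and we use it to speed up a search.

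For maximum coverage, a surplus bounded away from zero for all $k$ is NP-hard to obtain [11]. Under Gap-ETH, it cannot be obtained even with a running time exponent of $o(k)$ [17]. Approximation schemes parameterized by $k$ exist for set systems of bounded VC dimension [6, 12], and Fischer et al. [13] study the fine-grained complexity of the exact problem.

In similarity search, Andoni and Razenshteyn [5] make worst-case data pseudorandom by separating dense clusters and recursing on them. Our sieve has a similar purpose, but Lemma 3(c) allows it to delete the clusters outright. Ahle and Knudsen [1] study filters more general than those of Algorithm 3, which may improve $\gamma_k$ for small $k\ge3$.

## 7. Conclusion

For every fixed budget $k\ge2$, the RR sets generated by *TIM* yield a solution that beats the greedy ratio, in $\tilde O(m+n^{1.6})$ expected time. For two seeds, the exponent can be brought arbitrarily close to $1$. Our surpluses are too small to matter in practice, and we have not implemented the algorithms.

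Two questions remain. The first is whether the $\Theta(1/k)$ surplus of quadratic-time enumeration is attainable with an exponent below $2$ that does not depend on $k$. The second is whether a standard worst-case conjecture rules out a constant surplus in almost-linear time.

## Appendix

**Proof of Lemma 2.** We always have $\Delta\le|U|\le ks$. In particular, a greedy step multiplies $\Delta$ by at most $1-1/k$.

In a round that is not tight, $s\ge(1+\eta)\Delta/k$. The greedy pair then leaves a gap of at most
$$\Big(1-\frac1k\Big)\Big(1-\frac{1+\eta}{k}\Big)\Delta.$$
In a tight round, a good pair covers at least $(2-1/k+\eta)\Delta/k$ new elements. It leaves a gap of at most $\max\{0,(1-1/k)^2-\eta/k\}\cdot\Delta$. Both bounds are at most $(1-1/k)^2(1-\eta/k)\Delta$.

A tight round has no good candidate with probability at most $n^{-\ell-1}$, and there are at most $n/2$ rounds. Hence, with probability at least $1-n^{-\ell}/2$, the final gap is at most
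$$(1-1/k)^k(1-\eta/k)^{\lfloor k/2\rfloor}f(O)\le(1-1/k)^k(1-\eta/4)f(O).$$
Here we used $\lfloor k/2\rfloor\ge k/3$ and $e^{-\eta/3}\le1-\eta/4$. The lemma follows because $(1-1/k)^k\ge1/4$. ∎

**Proof of Lemma 3.** In a tight round, $|U|\ge\Delta>(1-\eta)ks$.

(a) A uniformly random two-element subset of $O$ covers each element of $U$ with probability at least $2/k$. Some pair therefore covers at least $2(1-\eta)s$ elements. Each of its two sets has size at most $s$, so each has size at least $(1-2\eta)s$.

(b) We have $|B_o|\ge|U|-(k-1)s\ge(1-k\eta)s$.

(c) The sets $B_o\setminus B_w$ cover $U\setminus B_w$, so
$$\sum_{o\in O}|B_w\cup B_o|\ge k|B_w|+|U\setminus B_w|=(k-1)|B_w|+|U|+|B_w\setminus U|.$$
By Equation 1,
$$\begin{aligned}\sum_{o\in O}\chi(w,o)&\le(2k-1)-(k-1)(1-\mathrm{sl}(w))-k(1-\eta)-\frac{|B_w\setminus U|}{s}\\&=(k-1)\,\mathrm{sl}(w)+k\eta-\frac{|B_w\setminus U|}{s}.\end{aligned}$$
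This implies (c). ∎

**Proof of Lemma 4.** Generate the $d$ coordinates independently. For each coordinate, choose one of two rules with equal probability.

- Mark each element independently with probability $1-e^{-1/s}$. Set the coordinate of both $x_v$ and $y_v$ to $1$ if $B_v$ has no marked element, and to $0$ otherwise.
- Draw a single Bernoulli variable $Z$ with mean $e^{-(2-1/k)}$. Set the coordinate of every $x_v$ to $1$, and that of every $y_v$ to $-Z$.

Under either rule, the product of the coordinates of $x_u$ and $y_v$ is symmetric in $u$ and $v$. By the mean value theorem, its overall mean is
$$\tfrac12\Big(e^{-|B_u\cup B_v|/s}-e^{-(2-1/k)}\Big)=\tfrac12e^{-z}\chi(u,v)$$
for some $z\in[0,2]$. We have $e^{-2}/2>1/15$. Hoeffding's inequality and a union bound over the $n^2$ pairs give the accuracy claim. Each coordinate takes $O(M+n)$ time. ∎

**Proof of Lemma 5.** Call a pair a *target* if $|c(u,v)|\ge\rho$. Let $\Lambda=2\lceil\log_2n\rceil+1$, and let $p$ be the least positive integer with $(\rho/\tau)^{2p}\ge100g\sqrt\Lambda$.

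*Amplification.* Define a map $\phi:\{0,\pm1\}^d\to\{0,\pm1\}^K$ in which each output coordinate is the product of $p$ input coordinates, chosen independently and uniformly. Then
$$\hat c(u,v)=\langle\phi(x_u),\phi(y_v)\rangle/K$$
is an average of independent variables in $[-1,1]$ with mean $c(u,v)^p$. For a suitable $K=\Theta(\tau^{-2p}\log n)$, with probability at least $0.995$ all these averages are within $\tau^p/2$ of their means. Condition on this event. Then
$$\hat c^{\,2}\ge\tfrac14\rho^{2p}\ \text{ for targets},\qquad \hat c^{\,2}\le\tfrac94\tau^{2p}\ \text{ for pairs that are not heavy}.$$
Since $\tau^{-1}=(\rho/\tau)^{1+1/t}$, the minimality of $p$ gives $K=\tilde O(\tau^{-2}g^{1+1/t})$. Also $K\ge g$.

*One trial.* Assign each $u\in X$ to one of $\lceil L/g\rceil$ left groups, and each $v\in Y$ to one of $\lceil n/g\rceil$ right groups. Give each $u\in X$ a sign $\xi_u$ and each $v\in Y$ a sign $\xi'_v$. All these choices are uniform and independent. A *block* consists of a left group $I$ and a right group $J$. For each block, compute
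$$Z_{IJ}=\sum_{u\in I,\,v\in J}\xi_u\xi'_v\,\hat c(u,v)^2=\frac{\langle P_I,Q_J\rangle}{K^2},$$
where the inner product is entrywise and
$$P_I=\sum_{u\in I}\xi_u\,\phi(x_u)\phi(x_u)^{\top},\qquad Q_J=\sum_{v\in J}\xi'_v\,\phi(y_v)\phi(y_v)^{\top}.$$

Next, for each bit position of the node identifiers, recompute the sums after negating $\xi_u$ for those $u$ whose bit is $1$. Do the same on the right. This gives $\Lambda$ sums per block. Decode one candidate pair from each block, declaring a bit to be $1$ when its sum differs in sign from $Z_{IJ}$. If the candidate lies in $X\times Y$, compute its value of $c$, and list it if it is a target.

*Success probability.* Fix a target $(u,v)$, and consider the other heavy pairs in its block. The expected number of the form $(u,v')$ is at most $\frac{n}{100g^2}\cdot\frac gn\le0.01$. The same bound holds for those of the form $(u',v)$. There are at most $nL/(100g^2)$ heavy pairs in all, and each one with $u'\ne u$ and $v'\ne v$ falls in the block with probability at most $g^2/(nL)$. So the block has another heavy pair with probability at most $0.03$.

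The block contains at most $(1+g)^2\le4g^2$ pairs in expectation. The products $\xi_{u'}\xi'_{v'}$ have mean zero and are pairwise uncorrelated. In each of the $\Lambda$ sums, the contribution of the pairs that are not heavy therefore has second moment at most $4g^2(9/4)^2\tau^{4p}$. By Chebyshev's inequality, its absolute value reaches $\rho^{2p}/4$ with probability at most
$$324\,g^2(\tau/\rho)^{4p}<0.04/\Lambda.$$
Thus, with probability at least $0.9$, the term of $(u,v)$ determines the signs of all $\Lambda$ sums, and $(u,v)$ is decoded. After $O(\log n)$ trials, all targets are listed with probability at least $0.995$.

*Running time.* Split the groups into chunks of at most $g$ nodes. All matrices $P_I$ and $Q_J$ then come from $O(n/g)$ products of shape $K\times g\times K$. All sums $Z_{IJ}$ come from one product of shape $\lceil L/g\rceil\times K^2\times\lceil n/g\rceil$.

In case (i), cut the small products into square pieces of side $g$, and the large product into square pieces of side $g^2$. Up to a factor $n^{o(1)}$, the two costs are
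$$(K/g)^2\,n\,g^{\omega-1}\qquad\text{and}\qquad(K/g)^2\,nL\,g^{2\omega-6}.$$
The second dominates, since $L\ge g^3$ and $\omega\ge2$. Moreover, $(K/g)^2=\tilde O(\tau^{-4}g^{2/t})$.

In case (ii), we have $K^2=\tilde O(\tau^{-4}n^{4/17})$ and $n/g\ge n^{16/17}$. The large product thus splits into $\tilde O(\tau^{-4})$ products with inner dimension at most $(n/g)^{0.29}$, each costing $(n/g)^{2+o(1)}$. The small products cost $O(nK^2)$ in total by the naive method.

Computing $\phi$ takes $\tilde O(nK)$ time, and checking the candidates takes $\tilde O(d\,nL/g^2)$ time. Both are within the stated bounds. ∎

**Proof of Lemma 6.** Consider a tight round, and condition on the accuracy event of Lemma 4. Note that $\eta\le\rho_0\le\rho_j$ for all $j$.

*The survivors are sparse.* Fix $j<h$, and suppose that stage $j$ lists correctly and does not return. Consider a node $v\in V_j$ that has more than $n/(100g_{j+1}^2)$ partners $w\in V_j$ with $|c(w,v)|>\tau_{j+1}$. With probability at least $1-n^{-3}$, one such partner is in $X_j$. That pair is listed, because $\tau_{j+1}>\rho_j$. Its value is positive, because the stage did not return. So $v$ is deleted. Hence, with probability at least $1-n^{-2}$, every node of $V_{j+1}$ has at most $n/(100g_{j+1}^2)$ heavy partners in $V_{j+1}$.

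Since $c$ is symmetric, this is the supposition of Lemma 5 for stage $j+1$ whenever $L_{j+1}=n$. The only other case is stage $1$ in setting (i). There we also need each $v\in V_1$ to have at most $L_1/(100g_1^2)$ heavy partners in $X_1$. This threshold is $n^{\Omega(1)}$ and is at least twice the mean, so the Chernoff bound gives the property for all $v$ with probability $1-o(1)$. Similarly, $|X_j|\le L_j$ for all $j$ with probability $1-o(1)$.

Altogether, with probability at least $0.88-o(1)\ge1/2$, the sketches are accurate, the algorithm does not give up, and every stage that is reached lists correctly. Assume this from now on.

*The optimal nodes survive.* Let $O'=\{o_1,o_2\}$ if $h=1$, and $O'=O$ if $h=2$. By Lemma 3(a) and (b), $O'\subseteq V_0$. Suppose that $O'\subseteq V_j$ for some $j<h$, and that $c(w,o)>\tau_{j+1}$ for some $w\in X_j$ and $o\in O'$. By Lemma 4,
$$\chi(w,o)\ge2(\tau_{j+1}-\varepsilon_0)\ge\tau_{j+1}.$$
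By Lemma 3(c),
$$\sum_{o'\in O}\chi(w,o')\le3k\rho_0\le3k\rho_j=\tau_{j+1}/20.$$
Hence some $o'\in O$ has $\chi(w,o')\le-\tau_{j+1}/(2k)=-30\rho_j$, and so
$$c(w,o')\le-2\rho_j+\varepsilon_0\le-\rho_j.$$
Stage $j$ examines the pair $(w,o')$: stage $0$ examines all partners in $V$, and if $j=1$ then $h=2$ and $O\subseteq V_1$. The algorithm therefore returns at stage $j$. Consequently, if it does not return, then $O'\subseteq V_{j+1}$.

*A good pair is returned.* If stage $h$ is reached, then $o_1,o_2\in V_h=X_h$. Lemma 3(a) gives $\chi(o_1,o_2)\le-1/(2k)=-30\rho_h$. Thus $c(o_1,o_2)\le-\rho_h$, and the stage returns a pair. Any pair returned at any stage has $c\le-\rho_0$, and hence
$$\chi\le-2(\rho_0-\varepsilon_0)=-\rho_0\le-\eta.$$

*Parameters and time.* In setting (i), $\rho_0=\beta^{1+(1+t)(2+t)}$. So $1/\eta$, $d$, and each $1/\tau_j$ are $k^{O(1/\delta^2)}$. Apart from these factors and $n^{o(1)}$, the three stages cost
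$$n^{4/3},\qquad n^{(2+\omega)/3+\delta/3},\qquad n^{2\omega/3+2\delta/3}.$$
The last two bounds follow from Lemma 5(i), with $L_1=\tilde O(n^{2/3})$ and $L_2=n$. Since $\omega\ge2$, all three exponents are below $2\omega/3+\delta$.

In setting (ii), $\eta=\rho_0=\beta^{2+\delta}$. Apart from factors $k^{O(1)}n^{o(1)}$, the two stages cost $n^{1+2\delta/17}$ and $n^{2-2\delta/17}$. Both exponents are below $2-\delta/9$.

In either setting, the sketches add $O(d(M+n))$ time. ∎

**Proof of Theorems 1 and 2.** Algorithm 1 makes $O(k\ell\log n)$ calls to the pair search, and spends $O(M+n)$ further time per call. Lemmas 2 and 6 now give Theorem 1.

For Theorem 2, apply Lemma 1 with $\varepsilon=\eta/32$ and with $\ell+2$ in place of $\ell$. The total failure probability is at most $n^{-\ell}$. Let $S^\circ$ maximize $\sigma$, and let $r=\alpha_k+\eta/16\le1$. On success, $f(S)\ge r f(S^\circ)$, and so
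$$\sigma(S)\ge r\,\frac{nf(S^\circ)}{\theta}-\frac\varepsilon2OPT\ge(r-\varepsilon)OPT=\Big(\alpha_k+\frac\eta{32}\Big)OPT.$$
The time in Theorem 1 is linear in $M$, and Lemma 1 bounds $\mathbb E[M]$. ∎

**Proof of Theorem 3.** We show that Algorithm 3 meets the condition of Lemma 2 within the stated time. The theorem then follows as in the preceding proof.

Consider a tight round with accurate sketches, and suppose that Step 2 finds no good pair. By Lemma 3(b), $O\subseteq V_0$.

*The set $W$ approximates $U$.* Each node $w$ chosen in Step 2 has $\chi(w,o)>-\eta$ for all $o\in O$. By Lemma 3(c),
$$|B_w\setminus U|\le(k^2+2k)\eta s\le2k^2\eta s.$$
Hence $|W\setminus U|\le\zeta s$, and $|W|\le(k+\zeta)s$. Since $O\subseteq V_0$, the usual greedy bound gives
$$|W|\ge\big(1-(1-1/k)^b\big)|U|\ge|U|-\zeta s.$$
Therefore $|U\setminus W|=|U|-|W|+|W\setminus U|\le2\zeta s$.

*The test in Step 4.* By Lemma 4, a pair that passes the test is good, and a pair that fails has $\chi>-23\eta$. The pair $(o_1,o_2)$ passes, because $25\eta\le1/k$.

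*The optimal pair reaches depth $a$.* By Lemma 3(a), both $B_{o_1}\setminus B_{o_2}$ and $B_{o_2}\setminus B_{o_1}$ have at least $(1-2\eta-2\zeta)s\ge(1-3\zeta)s$ elements in $W$. Consider the tree vertices that hold $o_1$ on the left and $o_2$ on the right. They form a branching process with binomial offspring, whose mean is at least $1$ and whose variance is at most its mean. If $Z$ is the size of generation $a$, the variance formula for branching processes gives
$$\mathbb E[Z^2]\le(a+1)\,\mathbb E[Z]^2.$$
Thus $\Pr[Z>0]\ge1/(a+1)$, and all $3(a+1)$ trees miss the pair with probability at most $e^{-3}$.

*Running time.* Let $\mu=\big((1+\zeta)/(1-3\zeta)\big)^2$. At any vertex, the following bounds hold.

- The expected number of children is at most $\pi|W|^2\le k^2\mu$.
- A node $u$ in either list is passed to at most $\pi z(|W|-z)\le(k-1)\mu$ children in expectation, where $z=|B_u\cap W|\le s$.
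- A pair that fails the test has both $|B_u\setminus B_v|$ and $|B_v\setminus B_u|$ at most $(1-1/k+(23+k)\eta)s\le(1-1/k)(1+\zeta)s$. It is passed to at most $(1-1/k)^2\mu$ children in expectation.

Our choice of $a$ ensures that $n\le(k^2/(k-1))^a$. Hence
$$n(k-1)^a\le k^{2a},\qquad n^2(1-1/k)^{2a}\le k^{2a},\qquad k^{2a}\le k^2n^{\gamma_k}.$$
The expected numbers of vertices, of list entries, and of failing pairs at depth $a$ are therefore all $\tilde O(n^{\gamma_k}\mu^a)$. Choose $\zeta$ small enough that $\mu^a=O(n^{\delta})$.

Children are generated by geometric skipping through $W^2$, and membership in $B_u$ is tested by hashing. The expected number of children of a vertex is constant and does not depend on its lists. So Steps 3–5 take $\tilde O(n^{\gamma_k+\delta})$ expected time, while Steps 1 and 2 take $\tilde O(M+n)$ time.

In every round, tight or not, we stop Steps 3–5 at ten times this bound on their expected time. In a tight round, the total failure probability is then at most $0.1+e^{-3}+0.1<1/2$. ∎

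**Proof of Corollary 1.** For each set $Q$ of $q$ nodes, delete the elements covered by $Q$ and apply Theorem 1(i) with budget $k-q$. Return the best solution found. Let $r>\alpha_{k-q}$ be the ratio of that theorem.

By averaging, some $Q\subseteq O$ has $f(Q)\ge(q/k)f(O)$. For this $Q$, the residual optimum is at least $f(O)-f(Q)$. We therefore obtain at least
$$f(Q)+r\big(f(O)-f(Q)\big)\ge\big(q/k+(1-q/k)r\big)f(O).$$
This proves the corollary. ∎

**Proof of Theorem 4.** Let $\varepsilon_1=\min\{\varepsilon/8,\varepsilon'/4\}$. For large $C$, Hoeffding's inequality and a union bound show that, with probability $1-o(1)$, the union of every family of at most $k$ sets has size within $\varepsilon_1D$ of its mean. Call this event $\mathcal E$.

A family of $j$ sets with at most one planted member consists of independent random sets, so its union has mean size $(1-(1-1/k)^j)D$. The union of the planted family has mean size at least $(1-\nu)D$. The spread of at most $k$ seeds exceeds the size of the union of the seeded sets by a number between $0$ and $k$.

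(a) On $\mathcal E$, we have $OPT\ge(1-3\varepsilon/8)D$. An $(\alpha_k+\varepsilon)$-approximate seed set thus has spread at least $(\alpha_k+5\varepsilon/8)D$. A seed set with at most one planted member has spread at most $(\alpha_k+\varepsilon/8)D+k$, which is smaller for large $N$.

(b) For a query that contains $j$ set nodes, call $(1-(1-1/k)^j)D$ the *default answer*. On $\mathcal E$, if the query has at most one planted member, this answer has error at most $\varepsilon_1D+k\le\varepsilon'\cdot OPT$. Let the oracle give the default answer whenever it is valid.

Fix the coins of an algorithm that makes $T$ queries, and run it on default answers. Its queries and its output do not depend on which sets are planted. Each of these $T+1$ node sets contains two planted sets with probability at most $k^4/N^2$. If none does and $\mathcal E$ holds, then this run coincides with the real one, and its output fails by part (a). The success probability is therefore at most $(T+1)k^4/N^2+o(1)$. Success with probability $1/2$ requires $T=\Omega(N^2)=\Omega(n^2)$. ∎
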